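# Generalized Approachability: A Short Proof by Maximization over the Limit Set

Claude

*Autonomous unpublished manuscript*

We give a short proof of the generalized approachability theorem of Benaïm, Hofbauer, and Sorin [M. Benaïm, J. Hofbauer, S. Sorin. 2006. Stochastic approximations and differential inclusions, Part II: Applications. *Math. Oper. Res.* **31** 673–695], in its full form for bounded stochastic approximations. One takes a limit point where the potential is largest and looks a short time into the past. No differential inclusion is solved, and the gradient of the potential is used at a single point. The same argument gives the consistency of regret-based procedures and of smooth fictitious play.

*Key words*: stochastic approximation; approachability; limit set; potential; regret; smooth fictitious play

*MSC subject classification*: 62L20, 91A26

---

**1. Introduction.** Benaïm, Hofbauer, and Sorin [5], cited below as BHS, study recursions in $\mathbb R^m$ of the form

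$$w_{n+1}-w_n=a_{n+1}(v_n+\xi_{n+1}),\tag{1}$$

where $\xi_{n+1}$ is a noise and the drift $v_n$ belongs to $N(w_n)-w_n$ for a correspondence $N$. Their central result (Theorem 3.6, with Corollaries 3.4 and 3.11) concerns a potential $Q\ge0$ that decreases along every admissible drift outside $C=\{Q=0\}$. It states that bounded processes of this form converge to $C$. In particular, a player who can enforce such drifts in a repeated game approaches $C$.

Their proof rests on the theory built in Benaïm et al. [4]. The interpolated process is a perturbed solution of a differential inclusion, so its limit set is internally chain transitive. A Lyapounov function produces an attractor, and this attractor contains the limit set.

Several other routes are known.

- Hart and Mas-Colell [12] treat convex targets and steps $1/n$ in discrete time. They first construct a modified potential, then sum first-order expansions of it. Perchet [19, §1.4.3] uses a Taylor expansion for twice continuously differentiable potentials.
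- Davis et al. [9, §3] treat set-valued drifts and general Lyapounov functions without chain transitivity; see also Majewski et al. [17]. They combine convergence of interpolated paths to solutions of the inclusion with an analysis of excursions between level sets.
- Elementary pathwise proofs for other recursions appear in Nurminskii [18], Kulkarni and Horn [15], and Chen [8]. From [18] and [8] we borrow the use of short time windows along a convergent subsequence. There the windows run forward, and a separate argument on level crossings is required.

We let the window run *backward*, from a limit point at which $Q$ is *maximal*. If this point were outside $C$, the process would have reached it going downhill, and so would have come from a higher limit point. This contradiction is the whole proof. It requires no limiting trajectory, no modified potential, and no level crossings.

The idea has a familiar continuous time counterpart. Limit sets are invariant, and one may follow a solution backward inside them, as BHS do for their Theorem 7.3. Our Lemma 3.2 is the tangency condition, of Nagumo type, that corresponds to backward invariance (see Aubin [1]). The contribution of this note is to observe that this condition has a direct proof of a few lines and that nothing more is needed.

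Section 2 sets the framework and proves the standard estimate on the noise. Section 3 proves the theorem. Sections 4 and 5, which that proof does not use, derive the two other applications announced in the abstract of BHS: regret-based procedures and smooth fictitious play.

**2. Framework and a classical estimate.** Norms are Euclidean. The assumptions on Equation (1) are those of BHS.[^1]

HYPOTHESIS 2.1. *The numbers $a_n\ge0$ satisfy $\sum_n a_n=\infty$, the sequence $\{\xi_n\}$ is a martingale difference sequence, and either*

(a) $\sup_n\mathsf E\|\xi_n\|^2<\infty$ *and* $\sum_n a_n^2<\infty$, *or*

(b) $\sup_n\|\xi_n\|<K$ *for a constant $K$, and* $a_n=o(1/\log n)$.

In both cases $a_n\to0$. Set

$$t_n=\sum_{j=1}^n a_j,\qquad S_n=\sum_{j=1}^n a_j\xi_j,\qquad \Delta_k=\max\{\|S_n-S_k\|:\ n\ge k,\ t_n-t_k\le1\}.$$

Summing Equation (1) gives, for $k\le n$,

$$w_n-w_k=\sum_{j=k}^{n-1}a_{j+1}v_j+S_n-S_k.\tag{2}$$

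We use two standard facts. First, a martingale bounded in $L^2$ converges almost surely. Second, real martingale differences with $|d_j|\le c_j$, for constants satisfying $\sum_j c_j^2\le s$, obey the maximal Azuma–Hoeffding inequality ([2], [14]):

$$\mathsf P\big(\max_n|d_1+\dots+d_n|\ge\varepsilon\big)\le2e^{-\varepsilon^2/(2s)}.$$

The next lemma is the usual verification of the condition of Kushner and Clark [16]; see Benaïm [3, §4]. It is the only probabilistic step.

LEMMA 2.2. *Under Hypothesis 2.1, $\Delta_k\to0$ almost surely.*

PROOF. In case (a), the martingale $S_n$ is bounded in $L^2$, hence converges. In case (b), let $b_k=\sup_{j>k}a_j=o(1/\log k)$. If $t_n-t_k\le1$, then $\sum_{k<j\le n}a_j^2\le b_k$. The maximal inequality, applied to each coordinate, gives for every $\varepsilon>0$

$$\mathsf P(\Delta_k\ge\varepsilon)\le2m\exp\big(-\varepsilon^2/(2mK^2b_k)\big)=O(k^{-2}).$$

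The Borel–Cantelli lemma concludes. □

[^1]: BHS require $\mathsf E(\xi_{n+1}\mid\mathcal F_n)=0$ for the natural filtration of $\{w_n\}$ and leave adaptedness of the noise implicit. In their setting it is no restriction. Replace $v_n$ by $v_n'=\mathsf E(v_n\mid\mathcal F_n)$, which stays in the compact convex set $N(w_n)-w_n$. Replace $\xi_{n+1}$ by $\xi_{n+1}+v_n-v_n'$ (by $0$ if $a_{n+1}=0$). The new noise is adapted, and its product with $\mathbf 1_{\{\|w_n\|\le r\}}$ satisfies Hypothesis 2.1 for each integer $r$. So Lemma 2.2 holds on the event that $\{w_n\}$ is bounded.

**3. Generalized approachability: The highest limit point.** We work under the following condition.

HYPOTHESIS 3.1. *The function $Q:\mathbb R^m\to[0,\infty)$ is differentiable and $C=\{Q=0\}$. The correspondence $N$ from $\mathbb R^m$ to itself has a closed graph and is bounded on bounded sets. Moreover,*

$$\langle\nabla Q(w),v\rangle<0\qquad\text{for all }w\notin C\text{ and }v\in N(w)-w.\tag{3}$$

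REMARK. This covers both sets of conditions in BHS. They take $Q$ of class $\mathscr C^1$, and $N$ upper semicontinuous with nonempty compact convex values and linear growth. They then assume either (3), which is their Hypothesis 3.9, or the stronger bound $\langle\nabla Q(w),v\rangle\le-BQ(w)$ with $B>0$, which is their Hypothesis 3.2.

**3.1. Convergence.** Let $\Lambda$ be the set of accumulation points of $\{w_n\}$. It is nonempty and compact when the sequence is bounded. The following lemma is deterministic and applies to any real function $Q$ on $\Lambda$.

LEMMA 3.2. *In Equation (1), assume that $\{w_n\}$ and $\{v_n\}$ are bounded, $a_n\to0$, $t_n\to\infty$, and $\Delta_k\to0$. Let $w$ maximize $Q$ on $\Lambda$, and let $p\in\mathbb R^m$ satisfy*

$$Q(w')\ge Q(w)+\langle p,w'-w\rangle-o(\|w'-w\|)\qquad\text{as }w'\to w\text{ in }\Lambda.\tag{4}$$

*Then $\{(w_n,v_n)\}$ has an accumulation point $(w,v)$ with $\langle p,v\rangle\ge0$.*

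PROOF. Suppose not. Since $\{v_n\}$ is bounded, there is $\delta\in(0,1)$ such that

$$\langle p,v_j\rangle\le-\delta\qquad\text{whenever }j\ge1/\delta\text{ and }\|w_j-w\|\le\delta.\tag{5}$$

Let $R\ge1$ bound all $\|v_j\|$, and fix $0<\theta<\delta/R$. Let $n\to\infty$ along a subsequence on which $w_n\to w$. Let $k=k(n)$ be the smallest index with $t_n-t_k\le\theta$. Then $k\to\infty$ because $t_n\to\infty$, and $t_n-t_k\to\theta$ because $a_k\to0$. By Equation (2),

$$\|w_j-w_n\|\le R\theta+2\Delta_k\qquad(k\le j\le n).$$

Hence, for $n$ large, (5) applies to all these $j$, and Equation (2) gives

$$\langle p,w_k-w_n\rangle\ge\delta(t_n-t_k)-\|p\|\Delta_k.$$

Let $w^\theta\in\Lambda$ be an accumulation point of $\{w_{k(n)}\}$. In the limit, the last two inequalities yield

$$\|w^\theta-w\|\le R\theta,\qquad\langle p,w^\theta-w\rangle\ge\delta\theta.$$

By (4), $Q(w^\theta)\ge Q(w)+\delta\theta-o(\theta)$. For small $\theta$ this exceeds $Q(w)$, a contradiction. □

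THEOREM 3.3. *Assume Hypotheses 2.1 and 3.1, and that $v_n\in N(w_n)-w_n$ whenever $w_n\notin C$. Then $d(w_n,C)\to0$ almost surely on the event that $\{w_n\}$ and $\{v_n\}$ are bounded.*

PROOF. By Lemma 2.2, we may assume $\Delta_k\to0$. Let $w$ maximize $Q$ on $\Lambda$. Lemma 3.2, with $p=\nabla Q(w)$, gives an accumulation point $(w,v)$ with $\langle\nabla Q(w),v\rangle\ge0$. If $w\notin C$, then $v\in N(w)-w$, because $C$ and the graph of $N$ are closed. This contradicts (3). Hence $\max_\Lambda Q=0$, that is, $\Lambda\subset C$. □

For a discrete stochastic approximation in the sense of BHS, $v_n\in N(w_n)-w_n$ for all $n$, so $\{v_n\}$ is bounded whenever $\{w_n\}$ is. Theorem 3.3 therefore contains their Corollary 3.4 and the first part of their Corollary 3.11.

**3.2. Application: Games with vector payoffs.** Two players have finite sets of moves $I$ and $L$, and sets of mixed moves $X$ and $Y$. The payoff is $A_{il}\in\mathbb R^m$, and $A(x,y)=\sum_{i,l}x_iy_lA_{il}$. Given the first $n$ stages, strategies $\sigma$ and $\tau$ prescribe mixed moves $\sigma_n\in X$ and $\tau_n\in Y$, from which $i_{n+1}$ and $l_{n+1}$ are drawn independently. Let $g_n=A_{i_nl_n}$, and let $\bar g_n$ be the average of $g_1,\dots,g_n$, with $\bar g_0=0$.

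DEFINITION 3.4. A map $\tilde x:\mathbb R^m\to X$ is *$N$-adapted* if $A(\tilde x(w),y)\in N(w)$ for all $w\notin C$ and $y\in Y$.

THEOREM 3.5 (BHS, Theorem 3.6 and Corollary 3.11). *Assume Hypothesis 3.1. Let $\tilde x$ be $N$-adapted, and let $\sigma_n=\tilde x(\bar g_n)$ whenever $\bar g_n\notin C$. Then, for every $\tau$, $d(\bar g_n,C)\to0$ almost surely.*

PROOF. Equation (1) holds with

$$w_n=\bar g_n,\qquad a_n=1/n,\qquad v_n=A(\sigma_n,\tau_n)-\bar g_n,\qquad\xi_{n+1}=g_{n+1}-A(\sigma_n,\tau_n).\tag{6}$$

All these sequences are bounded and Hypothesis 2.1(a) holds. Apply Theorem 3.3. □

This completes the proof of the main theorem. For the remaining applications we restate Lemma 3.2 for the process (6), extracting a further subsequence on which the mixed moves converge.

COROLLARY 3.6. *For any $\sigma$ and $\tau$, the following holds almost surely. If $w$ maximizes a function $Q$ on the limit set of $\{\bar g_n\}$ and $p$ satisfies (4), then $\{(\bar g_n,\sigma_n,\tau_n)\}$ has an accumulation point $(w,x,y)$ with*

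$$\langle p,w\rangle\le\langle p,A(x,y)\rangle.\tag{7}$$

PROPOSITION 3.7 (Blackwell [7]). *Let $C$ be nonempty, closed, and convex, with projection $\Pi$. Suppose that $\langle\bar g_n-\Pi\bar g_n,A(\sigma_n,y)-\Pi\bar g_n\rangle\le0$ for all $n\ge1$ and $y\in Y$. Then, for every $\tau$, $d(\bar g_n,C)\to0$ almost surely.*

PROOF. Let $w$ maximize the convex function $Q=d(\cdot,C)$ on $\Lambda$. If $w\notin C$, then $p=(w-\Pi w)/\|w-\Pi w\|$ is a subgradient of $Q$ at $w$, so (4) holds. Take $(x,y)$ from Corollary 3.6. By continuity of $\Pi$, $\langle p,A(x,y)\rangle\le\langle p,\Pi w\rangle<\langle p,w\rangle$, contradicting (7). □

**4. Regret-based procedures and consistency.** Player 1 now has a real payoff $U(i,l)$, extended bilinearly, where $l$ is the joint move of the opponents. The procedures and the two algebraic identities below are those of Hart and Mas-Colell [12], [13].

DEFINITION 4.1. A *potential* for the negative orthant $D$ of a Euclidean space is a $\mathscr C^1$ function $P\ge0$ with zero set $D$, such that $\nabla P\ge0$ and $\langle\nabla P(w),w\rangle>0$ for $w\notin D$.

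DEFINITION 4.2. A strategy is *$P$-regret-based* if, whenever $\bar g_n\notin D$, the pair $(x,p)=(\sigma_n,\nabla P(\bar g_n))$ satisfies the relation given below.

(i) For *external regret*, $A_{il}=(U(k,l)-U(i,l))_{k\in I}$, and the relation is $p=(\sum_kp_k)\,x$.

(ii) For *conditional regret*, $A_{il}=(\mathbf 1_{\{i=j\}}[U(k,l)-U(j,l)])_{j,k\in I}$, and the relation is $\sum_kx_kp_{kj}=x_j\sum_kp_{jk}$ for all $j\in I$.

THEOREM 4.3 (BHS, Corollaries 4.8 and 5.6). *In both cases, under a $P$-regret-based strategy and any $\tau$, the average regret $\bar g_n$ converges to $D$ almost surely.*

PROOF. Let $w$ maximize $P$ on $\Lambda$, and suppose $w\notin D$. Apply Corollary 3.6 with $p=\nabla P(w)$. By continuity, $(x,p)$ satisfies the relation of Definition 4.2. In case (i),

$$\langle p,A(x,y)\rangle=\Big(\sum_kp_k\Big)\sum_jx_j[U(j,y)-U(x,y)]=0.$$

In case (ii),

$$\langle p,A(x,y)\rangle=\sum_jU(j,y)\Big[\sum_kx_kp_{kj}-x_j\sum_kp_{jk}\Big]=0.$$

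So (7) gives $\langle\nabla P(w),w\rangle\le0$, contrary to Definition 4.1. □

**5. Smooth fictitious play and consistency.** The strategies of this section are due to Fudenberg and Levine [10], [11], and the potentials are the perturbed regrets used in BHS. Since (4) asks only for a subgradient, we never differentiate these potentials.

Let $Z$ be the set of probabilities on $I\times L$, and let $A_{il}\in Z$ be the unit mass at $(i,l)$. Then $A(x,y)$ is the product $x\times y$, and $\bar g_n$ is the empirical distribution of moves, written $\bar z_n$.

Fix $\varepsilon>0$ and $\rho:X\to[-1,1]$. Assume that $b\mapsto U(b,y)+\varepsilon\rho(b)$ has a maximizer $\mathbf{br}^\varepsilon(y)\in X$ that depends continuously on $y\in Y$. Put

$$G_{il}(b)=U(b,l)+\varepsilon\rho(b)-U(i,l).$$

**5.1. Consistency.** Write $z^L$ for the marginal of $z\in Z$ on $L$. An $\mathsf{SFP}(\varepsilon)$ strategy plays $\sigma_n=\mathbf{br}^\varepsilon(\bar z_n^L)$. The regret at $z$ is

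$$e(z)=\max_{b\in X}\sum_{i,l}z_{il}[U(b,l)-U(i,l)].$$

THEOREM 5.1 (BHS, Theorem 6.6). *Under $\mathsf{SFP}(\varepsilon)$ and any $\tau$, $\limsup_ne(\bar z_n)\le2\varepsilon$ almost surely.*

PROOF. The function $Q(z)=\max_b\langle G(b),z\rangle$ is Lipschitz on $Z$, and $e\le Q+\varepsilon$. Let $z$ maximize $Q$ on $\Lambda$, and set $p=G(\mathbf{br}^\varepsilon(z^L))$. Then $Q\ge\langle p,\cdot\rangle$ on $Z$, with equality at $z$, so (4) holds. In Corollary 3.6, $x=\mathbf{br}^\varepsilon(z^L)$ by continuity. Hence

$$Q(z)=\langle p,z\rangle\le\langle G(x),x\times y\rangle=\varepsilon\rho(x)\le\varepsilon.\qquad\square$$

**5.2. Conditional consistency.** If row $i$ of $z$ is nonzero, let $z|i\in Y$ be that row normalized, and set $B_i(z)=\{\mathbf{br}^\varepsilon(z|i)\}$. Otherwise set $B_i(z)=X$. A $\mathsf{CSFP}(\varepsilon)$ strategy satisfies $\sigma_n=\sum_i\sigma_n(i)\,b_n^i$ for some $b_n^i\in B_i(\bar z_n)$. The conditional regret at $z$ is

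$$ce(z)=\sum_i\max_{b\in X}\sum_lz_{il}[U(b,l)-U(i,l)]\ \ge\ e(z).$$

THEOREM 5.2 (BHS, Theorem 6.12). *Under $\mathsf{CSFP}(\varepsilon)$ and any $\tau$, $\limsup_nce(\bar z_n)\le2\varepsilon$ almost surely.*

PROOF. The function $Q(z)=\sum_i\max_b\sum_lz_{il}G_{il}(b)$ is Lipschitz on $Z$, and $ce\le Q+\varepsilon$. Let $z$ maximize $Q$ on $\Lambda$, and set

$$p_{il}=\inf_{b\in B_i(z)}G_{il}(b).$$

Then $Q\ge\langle p,\cdot\rangle$ on $Z$. Equality holds at $z$: a zero row contributes nothing to either side, and for any other row $B_i(z)$ consists of a maximizer. So (4) holds.

Take $(x,y)$ from Corollary 3.6, and pass to a further subsequence on which each $b_n^i$ converges to some $b^i$. Then $x=\sum_ix_ib^i$. Also $b^i\in B_i(z)$, by continuity for nonzero rows and trivially for the others. Hence

$$Q(z)\le\langle p,x\times y\rangle\le\sum_ix_i\big[U(b^i,y)+\varepsilon\rho(b^i)-U(i,y)\big]=\varepsilon\sum_ix_i\rho(b^i)\le\varepsilon.\qquad\square$$

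**6. Concluding remarks.** All the convergence results above follow from one first-order condition at one point of the limit set. For the main theorem, neither continuity of $\nabla Q$ nor convexity of the values of $N$ is needed.

Like the discrete time argument of BHS, ours gives no rate of convergence. It does not describe the limit set when no potential is available; for that one needs chain transitivity (Benaïm et al. [4]) or closed measures (Bianchi and Rios-Zertuche [6]). We have not revisited the continuous time statements of BHS, which our proofs bypass, or the extensions in their §§6.4, 7, and 8.

**References**

[1] Aubin, J.-P. 1991. *Viability Theory*. Birkhäuser.

[2] Azuma, K. 1967. Weighted sums of certain dependent random variables. *Tôhoku Math. J.* **19** 357–367.

[3] Benaïm, M. 1999. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII, Lecture Notes in Mathematics*, Vol. 1709. Springer, 1–68.

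[4] Benaïm, M., J. Hofbauer, S. Sorin. 2005. Stochastic approximations and differential inclusions. *SIAM J. Control Optim.* **44** 328–348.

[5] Benaïm, M., J. Hofbauer, S. Sorin. 2006. Stochastic approximations and differential inclusions, Part II: Applications. *Math. Oper. Res.* **31** 673–695.

[6] Bianchi, P., R. Rios-Zertuche. 2021. A closed-measure approach to stochastic approximation. arXiv:2112.05482.

[7] Blackwell, D. 1956. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* **6** 1–8.

[8] Chen, H.-F. 2002. *Stochastic Approximation and Its Applications*. Kluwer.

[9] Davis, D., D. Drusvyatskiy, S. Kakade, J. D. Lee. 2020. Stochastic subgradient method converges on tame functions. *Found. Comput. Math.* **20** 119–154. arXiv:1804.07795.

[10] Fudenberg, D., D. K. Levine. 1995. Consistency and cautious fictitious play. *J. Econom. Dynam. Control* **19** 1065–1089.

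[11] Fudenberg, D., D. K. Levine. 1999. Conditional universal consistency. *Games Econom. Behav.* **29** 104–130.

[12] Hart, S., A. Mas-Colell. 2001. A general class of adaptive strategies. *J. Econom. Theory* **98** 26–54.

[13] Hart, S., A. Mas-Colell. 2000. A simple adaptive procedure leading to correlated equilibrium. *Econometrica* **68** 1127–1150.

[14] Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

[15] Kulkarni, S. R., C. S. Horn. 1996. An alternative proof for convergence of stochastic approximation algorithms. *IEEE Trans. Automat. Control* **41** 419–424.

[16] Kushner, H. J., D. S. Clark. 1978. *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. Springer.

[17] Majewski, S., B. Miasojedow, E. Moulines. 2018. Analysis of nonsmooth stochastic approximation: The differential inclusion approach. arXiv:1805.01916.

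[18] Nurminskii, E. A. 1972. Convergence conditions for nonlinear programming algorithms. *Cybernetics* **8** 959–962.

[19] Perchet, V. 2013. Approachability, regret and calibration: Implications and equivalences. arXiv:1301.2663.
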